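# Matching Stored Patterns of Any Shape on a Multispectral Data Stream in Nearly Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much memory is needed to compare a multispectral image, read once in a known order, with every translate of a pattern of arbitrary shape. The pattern sits in read-only storage. The cost of a pixel is integer valued and is a fixed integer power $p$ of an arbitrary metric between spectra. The answer is governed by one number $\nu$: the largest number of unfinished windows that each contain an already acquired pixel lying in none of the others. We compute all distances within a factor $1\pm\varepsilon$, with no probability of error, by keeping $\nu\varepsilon^{-\max(2,p)}$ pixels and indices, up to polylogarithmic factors. Conversely, for every shape, $\Omega(\nu)$ bits are needed just to detect the exact occurrences of a constant pattern. Both bounds extend to libraries of patterns. For an image of width $W$ scanned row by row, a convex pattern of bounded eccentricity has $\nu=O(W)$ whatever its size, while one added pixel can make a full line buffer necessary. The algorithm runs in expected polynomial time and its logarithmic factors are large.

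## 1. Introduction

Compressive sensing [1], [2] handles a signal through far fewer numbers than it has samples, and detection can be carried out on these numbers directly [3]. Rousseau, Helbert, Carré and Blanc-Talon [4] apply this idea to the search for a spatial pattern in a multispectral image. The shape of their pattern is any finite set $P\subset\mathbb Z^2$. They stack $|P|$ shifted copies of the image, and they simulate measurements of this stack indexed by a set $E$ of shifts with $|E+P|$ measurements of the image. The quality of the detection is assessed by experiments. A basic question remains: for a given shape, how much of an arbitrary image must be kept to know how well the pattern matches at every position?

The question is natural for a scanning sensor. If the pattern has $a$ rows and the image has $W$ columns, the usual solution is a line buffer of about $aW$ spectra. Better solutions have mostly been studied for strings. Exact matching needs polylogarithmic memory [5], and wildcards are treated in [6]. Clifford and Starikovskaya [7] approximate all Hamming distances in memory about the square root of the pattern length; see [8]–[10] for later bounds and other distances. These algorithms discard the pattern after preprocessing it. When the pattern stays available, [7] gives a polylogarithmic two-party protocol, and Janczewski and Starikovskaya [11] study the corresponding *asymmetric* streaming model for the Hamming and edit distances.

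Arbitrary windows have been treated when there is no pattern to subtract. Braverman, Krauthgamer and Yang [12] estimate the norms of a streamed vector on a prescribed family of subsets. They show that the memory is governed by the largest permutation submatrix of the incidence matrix, which they call the heavy-hitter dimension. The same quantity governs sparsification under the name non-redundancy [13]. In our terms, these results concern a pattern equal to zero. With a general pattern, each window subtracts a different value from the same pixel, so there is no common vector whose norms could be estimated.

In this paper we show that the values of the pattern cost only polylogarithmic factors. In the asymmetric model, for every shape, every scanning order and every metric between spectra, approximating all distances takes nearly the same memory as detecting blank windows. We do not restrict the retained data to linear measurements.

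The main step is a reference image that is assembled from few translates of the pattern and is about as close to every translate as the true image is. It is computed without looking at the image. Describing a string through one well-matched translate goes back to [7]. We combine the reference image with two standard tools: sampling the difference from an approximate solution, as in coreset constructions [14], and merging along a binary tree [15].

Section 2 sets up the model, states the main theorem and proves its lower bound. Section 3 gives the algorithm. Section 4 evaluates the memory for concrete shapes. Section 5 concludes, and the sampling step is proved in the appendix.

## 2. Template matching on a stream

### 2.1 Acquisition model and problem formulation

The pixels are numbered $1,\dots,n$ in their order of arrival, which is known in advance. Pixel $t$ carries a spectrum $x_t$ in a finite set $\Sigma$. We fix an integer $p\ge1$ and a metric $d$ on $\Sigma$, and we assume that the cost
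$$\rho(u,v)=d(u,v)^p$$
takes its values in $\{0,1,\dots,R\}$. Examples are the Hamming cost, the sum of squared differences of integer spectra, and more generally $\|u-v\|_p^p$. A real metric whose nonzero values are at least $1$ can be replaced by the metric $\lceil d/\varepsilon\rceil$, which is proportional to $d$ up to a factor $1+\varepsilon$. This covers the spectral angle between normalized spectra, after scaling.

A *template* $j\in\{1,\dots,N\}$ consists of a nonempty *window* $S_j\subset\{1,\dots,n\}$ and of values $y_j:S_j\to\Sigma$. Its distance to the image is
$$D(j)=\sum_{t\in S_j}\rho\big(x_t,y_j(t)\big).$$
The translates of one pattern form such a family. So do the translates of a library of patterns, for instance the rotated and rescaled copies of one object.

The problem is the following. When the last pixel of $S_j$ arrives, we must output a number between $(1-\varepsilon)D(j)$ and $(1+\varepsilon)D(j)$, where $0<\varepsilon\le1$. In particular, exact occurrences must be reported exactly.

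Past pixels and past outputs cannot be read again. The templates and the function $\rho$ can be consulted freely and are not counted. All other memory is counted, including scratch space. We put
$$q=\max(2,p),\qquad L=\left\lceil\log_2(20n^2NR/\varepsilon)\right\rceil .$$
A *word* holds one spectrum or $O(L)$ bits. Implied constants depend only on $p$.

### 2.2 Irredundant windows

**Definition 1.** A template $j$ is *pending* at time $T$ if $\max S_j>T$. A family of templates is *irredundant* at time $T$ if they are all pending and each window contains a pixel $t\le T$ that lies in no other window of the family. Such a pixel is called *private*. We write $\nu$ for the largest size of an irredundant family, over all $T$.

This is the parameter of [12], [13], restricted to past pixels and unfinished windows. It depends on the windows only. In particular, adding templates on windows already present does not change it. We assume that some window has at least two pixels, so that $\nu\ge1$.

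**Theorem 2.1.** *Consider any family of windows in the model of Section 2.1.*

*(i) For all template values, the problem can be solved with*
$$O\big(\nu\,\varepsilon^{-q}L^{2q+7}\big)$$
*words. The algorithm uses random bits, but its outputs and its memory bound are correct for every image and every outcome of these bits. Its expected time per pixel is polynomial in $n$, $N$, $L$ and $1/\varepsilon$. A deterministic variant has the same memory bound, without the time bound.*

*(ii) Suppose that $|\Sigma|\ge2$ and that all templates are equal to the same constant. Any randomized algorithm that decides whether $D(j)=0$, with success probability at least $2/3$ for each $j$, uses $\Omega(\nu)$ bits.*

For fixed $\varepsilon$, the two bounds agree up to a power of $L$ and the size of one spectrum. The algorithm does not need to know $\nu$.

*Proof of (ii).* We use the lower bound for the index problem [16]: if a message computed from $m$ bits lets the receiver recover any requested bit with probability at least $2/3$, then it has $\Omega(m)$ bits, even with shared randomness.

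Let $j_1,\dots,j_\nu$ be irredundant at time $T$, with private pixels $t_1,\dots,t_\nu$. Let $u$ be the constant value of the templates and let $v\neq u$. Given $\nu$ bits, set $x_{t_i}=v$ when the $i$th bit is $1$, and set every other pixel to $u$. Then $D(j_i)=0$ exactly when the $i$th bit is $0$. This answer is due after time $T$, and the pixels after $T$ do not depend on the bits. The memory at time $T$ is therefore a message for the index problem. ∎

## 3. Compressed template matching

For an interval $I$ of consecutive pixels, let $J_I$ be the set of templates pending at time $\max I$, and let $U_I$ be the set of pixels of $I$ covered by their windows. For $j\in J_I$ and $z:U_I\to\Sigma$, we write
$$C_z(j)=\sum_{t\in S_j\cap I}\rho\big(z_t,y_j(t)\big),\qquad D_I(j)=C_x(j),\qquad f_I(j)=D_I(j)+\frac{|I|}{n}.$$
The last term keeps $f_I$ positive. Note that $f_I$ is additive when intervals are joined. Powers of two may have negative exponents.

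We will summarize $I$ by a reference image and a short list of corrections, from which $D_I(j)$ can be estimated for all $j\in J_I$.

### 3.1 Building a reference image from the templates

Suppose that we know powers of two $k(j)\ge D_I(j)$ for $j\in J_I$, and that they take at most $L$ distinct values. We sort the pixels by the best template that covers them:
$$\mu(t)=\min\{k(j):j\in J_I,\ t\in S_j\},\qquad U^k=\{t\in U_I:\mu(t)=k\}.$$
For each $k$, let $E_k$ be an inclusion-minimal family of templates of $J_I$ with $k(j)=k$ whose windows cover $U^k$. By minimality, each of these windows has a private pixel in $U^k$. Hence
$$|E_k|\le\nu. \tag{1}$$
The families $E_k$ determine $\mu$, since $\mu(t)$ is the least $k$ such that a window of $E_k$ contains $t$.

Copying the templates of $E_k$ onto $U^k$ gives a first guess for the image. This guess may be poor for some other template, because the errors of $\nu$ templates can accumulate in its window. The next proposition repairs this.

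**Proposition 3.1.** *From the numbers $k(j)$ and the templates, without access to $x$, one can compute an image $z:U_I\to\Sigma$, described by $O(\nu L)$ words, such that*
$$C_z(j)\le 3\cdot2^{p-1}L\,k(j)\qquad\text{for all }j\in J_I .$$
*The computation takes polynomial time and $O(\nu L)$ words.*

*Proof.* We treat each $U^k$ separately. To begin with, let $z_t=y_j(t)$ for the first $j\in E_k$ whose window contains $t$. Then, as long as some $j\in J_I$ satisfies
$$\sum_{t\in S_j\cap U^k}\rho\big(z_t,y_j(t)\big)>3\cdot2^{p-1}k(j), \tag{2}$$
we overwrite $z$ by $y_j$ on $S_j\cap U^k$. This rule does not involve $x$.

We use $x$ only to count the steps. Let $\Phi=\sum_{t\in U^k}\rho(x_t,z_t)$. At the start, (1) gives
$$\Phi\le\sum_{j\in E_k}D_I(j)\le\nu k .$$
The triangle inequality gives $\rho(z_t,y_j(t))\le2^{p-1}\big(\rho(x_t,z_t)+\rho(x_t,y_j(t))\big)$. So if (2) holds, the pixels of $S_j\cap U^k$ contribute more than $3k(j)-D_I(j)\ge2k(j)$ to $\Phi$. After the overwrite they contribute at most $D_I(j)\le k(j)$. Since $S_j$ meets $U^k$, we have $k(j)\ge k$. Thus $\Phi$ drops by more than $k$, and there are fewer than $\nu$ steps.

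When the process stops, (2) fails for every $j$ and $k$. Summing over the values of $k$ gives the stated bound.

The image $z$ is described by the families $E_k$ and the ordered lists of overwriting templates. Any value $z_t$ is found by scanning these lists. To compute $E_k$, we go through the templates with $k(j)=k$. We add each one to the current family, then delete members one at a time as long as this leaves the covered part of $U^k$ unchanged. The family never has more than $\nu+1$ members. All the tests are loops over pixels and templates. ∎

### 3.2 Weighted corrections

A *correction* is a triple $c=(t,u,v)$ with $t\in U_I$ and $u\ne v$ in $\Sigma$, together with a weight $w_c\ge1$. It records that the spectrum $u$ was replaced by $v$ at pixel $t=t_c$. We fix
$$\Gamma=2^{p+3}L,\qquad \eta=\frac{\varepsilon}{4L},$$
and we let $\delta$ be the largest power of two not exceeding $\eta/(3p\Gamma)$.

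Let $\rho_c=\rho(u,v)$. For a template $j$ with $t\in S_j$, put $y=y_j(t)$ and
$$m_c(j)=\max\{\rho(u,y),\rho(v,y)\},\qquad s_c(j)=\min\{m_c(j),\delta^{-p}\rho_c\},$$
$$g_c(j)=\begin{cases}\rho(u,y)-\rho(v,y)&\text{if }m_c(j)\le\delta^{-p}\rho_c,\\0&\text{otherwise.}\end{cases}$$
If $t\notin S_j$, we set $s_c(j)=g_c(j)=0$. Thus $g_c$ is the effect of the replacement, ignored when $u$ and $v$ are much closer to each other than to $y$.

For $t\in S_j$, dropping the argument $j$, we have
$$|\rho(u,y)-\rho(v,y)-g_c|\le p\delta\,m_c, \tag{3}$$
$$\rho_c\le2^ps_c,\qquad |g_c|\le p\delta^{1-p}\rho_c,\qquad g_c^2\le p^2\delta^{2-q}\rho_c\,s_c. \tag{4}$$

Indeed, the triangle inequality and the mean value theorem give
$$|\rho(u,y)-\rho(v,y)|\le p\,\rho_c^{1/p}m_c^{1-1/p}.$$
When $m_c>\delta^{-p}\rho_c$, this yields (3), and $g_c=0$. When $m_c\le\delta^{-p}\rho_c$, inequality (3) is trivial, $s_c=m_c$, and the same estimate yields the second bound of (4). For $p\ge2$ it also yields $g_c^2/(\rho_cm_c)\le p^2(m_c/\rho_c)^{1-2/p}\le p^2\delta^{2-p}$. For $p=1$, the third bound follows from $|g_c|\le\rho_c$ and $|g_c|\le m_c$. The first bound of (4) follows from $\rho_c\le2^pm_c$ and $\delta\le1$.

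A list of corrections has an *effect* and a *load* on each template:
$$G(j)=\sum_cw_cg_c(j),\qquad \Lambda(j)=\sum_cw_cs_c(j).$$
A list with a small load can be shortened. The proof is given in the appendix.

**Proposition 3.2.** *Let $k(j)$ be as in Section 3.1, and suppose that a list of corrections satisfies $\Lambda(j)\le3\Gamma L\,k(j)$ for all $j\in J_I$. One can keep $O(\nu\delta^{-q}L^6)$ of the corrections and multiply their weights by powers of two so that, for all $j\in J_I$, the effect $G(j)$ changes by at most $\delta k(j)/5$ and the load $\Lambda(j)$ by at most $k(j)/5$.*

*If the list can be enumerated repeatedly, the result is found with $O(\nu\delta^{-q}L^6)$ additional words, either in expected polynomial time or deterministically.*

### 3.3 Merging summaries

**Definition 2.** Let $I$ be an interval of length $2^h$. A *summary* of $I$ consists of a reference image $z$ on $U_I$ and a list of corrections such that, for all $j\in J_I$,
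$$C_z(j)\le\Gamma f_I(j), \tag{5}$$
$$\Lambda(j)\le3h\Gamma f_I(j), \tag{6}$$
$$|C_z(j)+G(j)-D_I(j)|\le h\eta f_I(j). \tag{7}$$
The number $C_z(j)+G(j)$ is its *estimate* of $D_I(j)$.

A single pixel is summarized by its own value and an empty list. Longer intervals are handled by Algorithm 1.

> **Algorithm 1: merging two summaries**
>
> **Data:** summaries of the two halves of an interval $I$ of length $2^h$.
>
> 1. Let $z^0$ be the union of the two reference images, and let $\widetilde D(j)$ be the sum of the two estimates.
> 2. For $j\in J_I$, let $k(j)$ be the least power of two that is at least $2(\widetilde D(j)+|I|/n)$.
> 3. Build $z$ by Proposition 3.1.
> 4. Take the corrections of both halves that are located in $U_I$. For each $t\in U_I$ with $z^0_t\neq z_t$, add the correction $(t,z^0_t,z_t)$ with weight $1$.
> 5. Shorten this list by Proposition 3.2.
>
> **Result:** the image $z$ and the shortened list.

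The numbers $k(j)$ and the list of step 4 are never stored. They are recomputed on demand from the two input summaries and from $z$.

**Proposition 3.3.** *Algorithm 1 returns a summary of $I$ that occupies $O(\nu\varepsilon^{-q}L^{2q+6})$ words.*

*Proof.* Fix $j\in J_I$ and write $f=f_I(j)$. This template is pending for both halves. By additivity, the image $z^0$ and the union of the two lists satisfy (5), (6) and (7) on $I$ with $h-1$ in place of $h$. Corrections outside $U_I$ have no effect or load on $j$.

Since $h\eta\le1/4$, the number $\widetilde D(j)+|I|/n$ lies between $3f/4$ and $5f/4$. Therefore
$$f\le k(j)\le5f. \tag{8}$$
In particular $1/n\le k(j)\le10nR$, so $k$ takes at most $L$ values. Proposition 3.1 applies and gives $C_z(j)\le15\cdot2^{p-1}Lf\le\Gamma f$. This is (5). The constant $\Gamma$ does not grow with $h$, because $z$ is built from the numbers $k(j)$ and not from $z^0$.

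For the corrections added in step 4, the sum of $m_c(j)$ over those located in $S_j$ is at most
$$C_{z^0}(j)+C_z(j)\le2\Gamma f .$$
So the load after step 4 is at most $(3h-1)\Gamma f\le3\Gamma L\,k(j)$. By (3), the total effect of the added corrections differs from $C_{z^0}(j)-C_z(j)$ by at most $2p\delta\Gamma f$. Hence steps 3 and 4 together change the estimate by at most $2p\delta\Gamma f$.

Proposition 3.2 now applies. By (8), step 5 changes the load by at most $f$ and the estimate by at most $\delta f$. The final load is at most $3h\Gamma f$, which is (6). The final error is at most
$$(h-1)\eta f+(2p\Gamma+1)\delta f\le h\eta f,$$
which is (7). The size bound follows from Propositions 3.1 and 3.2, since $1/\delta=O(L^2/\varepsilon)$. ∎

*Proof of Theorem 2.1(i).* After pixel $T$, we hold summaries of the dyadic intervals into which the binary expansion of $T$ divides $\{1,\dots,T\}$. A new pixel becomes a summary of length one. We then merge summaries of equal length, as carries propagate in a binary counter. At most $O(L)$ summaries are present at any moment, which gives the memory bound. Each pixel causes at most $L$ merges, which gives the time bound.

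Before inserting pixel $T$, we answer each template $j$ with $\max S_j=T$. It is pending for all the stored intervals. We add their estimates and the exact cost $\rho(x_T,y_j(T))$. By (7), the result $\widehat D$ satisfies
$$|\widehat D-D(j)|\le\frac\varepsilon4\,(D(j)+1).$$
If $D(j)=0$, then $\widehat D\le1/4$. If $D(j)\ge1$, the error is at most $\varepsilon D(j)/2$ and $\widehat D\ge1/2$. We therefore output $0$ when $\widehat D<1/2$, and $\widehat D$ otherwise. ∎

## 4. Pattern detection

Theorem 2.1 reduces the memory question to the geometry of the windows. In this section the image has $H$ rows and $W$ columns and is scanned row by row. Windows lie inside the image and do not wrap around.

### 4.1 A bound from progressions

A private pixel keeps the other private pixels out of its window. If every pixel of a window starts a long run inside that window, private pixels must be rare.

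**Proposition 4.1.** *Let $\mathcal V\subset\mathbb Z^2\setminus\{0\}$ be finite. Suppose that each window lies within $a$ consecutive rows. Suppose also that for each window $S$ and each $t\in S$, there is $v\in\mathcal V$ with $t,t+v,\dots,t+(\ell-1)v\in S$. Then*
$$\nu\le\frac{2|\mathcal V|\,aW}{\ell}.$$

*Proof.* Take an irredundant family at time $T$. Each window has a pixel at or before $T$ and a pixel after $T$. So all the windows lie in the $2a-1$ rows centred on the row of $T$.

Choose one private pixel in each window and attach its progression to it. If two progressions with the same difference met, one would contain the first term of the other, contradicting privacy. Thus, for each $v$, the progressions are disjoint, and there are at most $2aW/\ell$ of them. ∎

We say that a window is *convex of eccentricity at most $\alpha$* if it equals $C\cap\mathbb Z^2$, where $C$ is convex and lies between two concentric discs of radii $r$ and $\alpha r$. We call $r$ its inner radius.

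**Corollary 4.2.** *If all windows are convex of eccentricity at most $\alpha$, then $\nu=O(\alpha^3W\log 2W)$. If their inner radii are within a factor $2$ of each other, then $\nu=O(\alpha^3W)$.*

*Proof.* Consider the windows with $2\ell\le r<4\ell$, where $\ell\ge1$ is a power of two. Let $o$ be the centre of the discs and let $t$ be a pixel of the window. Choose a nonzero $v\in\mathbb Z^2$ within distance $2$ of $(o-t)/\ell$. Then $|t+\ell v-o|\le2\ell\le r$, so by convexity the whole progression from $t$ to $t+\ell v$ lies in $C$.

We have $|v|\le4\alpha+2$. Proposition 4.1 applies with $|\mathcal V|=O(\alpha^2)$ and $a=O(\alpha\ell)$, and gives $O(\alpha^3W)$. For the windows with $r<2$, we use it with $\ell=|\mathcal V|=1$ and $a=O(\alpha)$.

There are $O(\log2W)$ such classes, and an irredundant family splits into irredundant families, one for each class. ∎

For example, take a stored library of such patterns, of arbitrary sizes and orientations. For fixed $\alpha$ and $\varepsilon$, all of them can be matched at all positions with $L^{O(1)}$ words per image column. The size of the library enters only through $L$.

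### 4.2 Examples

The next proposition shows that the bound $O(W)$ is attained, and that a small change of shape can destroy it.

**Proposition 4.3.** *Let the windows be all the translates of a shape $P$ spanning $a$ rows and $b$ columns, with $H\ge2a$ and $W\ge2b$.*

*(a) If $P$ is a full rectangle and $a\ge2$, then $\nu=\Theta\big(W\min(1,a/b)\big)$.*

*(b) If $P=\{t\in\mathbb Z^2:|t|\le r\}$ with $r$ a positive integer, then $\nu=\Theta(W)$.*

*(c) If $P$ consists of the pixel $(0,0)$ and the square $[K,2K)\times[0,K)$, the first coordinate being the row, then $\nu=\Theta(KW)$.*

*Proof.* (a) For the upper bound, apply Proposition 4.1 with the two unit vectors parallel to the longer side and $\ell=\lceil\max(a,b)/2\rceil$.

For the lower bound, let $c=\min(a-1,b)$. Place top left corners at
$$(i,\ 2bm+c-1-i),\qquad 0\le i<c,\quad 0\le m<\lfloor W/2b\rfloor .$$
Windows with different $m$ use different columns. For a given $m$, the corners form a staircase, so each lies in its own window only. At the end of row $c-1$, all the corners have been read and all the windows are pending. Hence $\nu\ge c\lfloor W/2b\rfloor$.

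(b) The upper bound is Corollary 4.2. The top row of the disc has a single pixel. At the end of the first image row, the $W-2r$ translates that meet this row are irredundant.

(c) The upper bound is Proposition 4.1 with $\ell=|\mathcal V|=1$. For the lower bound, translate $P$ by $(i,m)$ with $0\le i<K$ and $0\le m\le W-K$. The isolated pixels are distinct and lie in the first $K$ rows, which none of the squares meets. This family is irredundant at the end of row $K-1$. ∎

A $K\times K$ square thus needs $L^{O(1)}$ words per column for fixed $\varepsilon$, whereas the same square with one detached pixel needs $\Omega(K)$ bits per column.

If the pattern must be held in the working memory, we add $O(|P|)$ words. For squares and discs with $|P|\le W$, this does not change the bounds, so they also hold when the pattern is counted.

Strings correspond to $H=1$. If the pattern has $\kappa$ holes (wildcards), then $\nu\le\kappa+1$. Indeed, in an irredundant family, the span of the leftmost window contains all the private pixels, and those of the other windows must fall in its holes.

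### 4.3 Dependence on the accuracy

For $p\ge2$, which includes the sum of squared differences, the product $\nu\varepsilon^{-q}$ in Theorem 2.1 cannot be improved in general.

**Proposition 4.4.** *Let $p\ge2$, $\varepsilon\le2^{-p}$, $\beta=\lfloor2^{-p}/\varepsilon\rfloor$ and $M=\beta^p$. Let $\rho(u,v)=|u-v|^p$ on $\{-\beta,\dots,\beta\}$. If $b\ge2M$, $W\ge2b$ and $H\ge2$, there is a $2\times b$ pattern for which any algorithm that succeeds with probability at least $2/3$ at each position uses $\Omega(\nu\varepsilon^{-p})$ bits.*

*Proof.* The pattern is zero except for the value $\beta$ at position $(0,M)$. In the first image row, put arbitrary signs $\pm1$ in the columns $[2bm+M,\,2bm+2M)$ for $0\le m<\lfloor W/2b\rfloor$. All other pixels are zero.

The window that puts $\beta$ on a given sign contains the whole block of that sign and meets no other block. Its distance is one of
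$$D_\pm=M-1+(\beta\pm1)^p,$$
according to the sign. We have
$$\varepsilon(D_++D_-)\le2(1+2^{-p})\beta^{p-1}<2p\beta^{p-1}\le D_+-D_- ,$$
so the output reveals the sign. This window is pending at the end of the first row. The index bound then gives $\Omega(MW/b)$ bits, and Proposition 4.1 gives $\nu=O(W/b)$. ∎

### 4.4 Compressing the whole detection map

We may also ask for a compressed form of the image from which all the distances can be read later. Let $\nu^*$ be the largest number of windows that each have a private pixel, with no condition on time. For the translates of $P$, this is the largest set $E$ of admissible shifts such that removing any element of $E$ shrinks $E+P$. In the language of [4], every virtual measurement then needs an effective measurement of its own.

**Corollary 4.5.** *An encoder that knows the templates can reduce any image, in one pass, to $O(\nu^*\varepsilon^{-q}L^{2q+7})$ words. These words and the templates determine every $D(j)$ within a factor $1\pm\varepsilon$. For constant templates and $|\Sigma|\ge2$, any such encoding needs $\Omega(\nu^*)$ bits. For a $K\times K$ square with $2\le K\le\min(H,W)/2$, we have $\nu^*=\Theta(n/K)$.*

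*Proof.* Append a dummy pixel $n+1$ of cost zero to the image and to every window. The parameter $\nu$ of the new family is $\nu^*$. The memory after pixel $n$ is the encoding, and both parts of Theorem 2.1 apply.

For the square, the disjointness argument of Proposition 4.1, applied to the whole image, gives $\nu^*\le4n/K$. Placing the staircase of Proposition 4.3(a) in each block of a grid of $2K\times2K$ blocks gives $\nu^*=\Omega(n/K)$. ∎

## 5. Conclusions and perspectives

We have shown that, in the worst case over pattern values, the memory needed to match stored patterns on a stream is determined by the irredundant families of windows. This holds for fixed accuracy, up to polylogarithmic factors and the size of one spectrum. The metric between spectra, the values of the patterns and the number of patterns sharing a shape have no further influence.

The result concerns memory only. The logarithmic factors and the running time are too large for direct use, and the retained data are not linear measurements. Some access to the pattern is unavoidable for general shapes, since the outputs for a blank pattern on an image with one bright pixel reveal the shape. It would be interesting to know for which shapes and metrics the pattern values can also be compressed to about $\nu$ words, and whether the same memory can be reached at the speed of a direct comparison.

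## Appendix. Proof of Proposition 3.2

*Proof.* Let $\lambda=200p^2\Gamma L^2\delta^{-q}$. For each correction $c$, let $\pi_c$ be the least power of two that is at least
$$\min\left\{1,\ \frac{\lambda w_c\rho_c}{\mu(t_c)}\right\}.$$
We keep each correction independently with probability $\pi_c$ and give it the weight $w_c/\pi_c$. The new effect and load are unbiased estimates of the old ones.

*Size.* Every pixel of $U^k$ lies in a window of $E_k$. By (1), (4) and the hypothesis on the load,
$$\sum_c\pi_c\le2\lambda\sum_k\frac1k\sum_{j\in E_k}\ \sum_{c:\,t_c\in S_j}w_c\rho_c\le2\lambda\sum_k\frac1k\sum_{j\in E_k}2^p\Lambda(j)\le6\cdot2^p\lambda\Gamma L^2\nu .$$
This is $O(\nu\delta^{-q}L^6)$. By Markov's inequality, with probability at least $3/4$ we keep at most $4\sum_c\pi_c$ corrections.

*Accuracy.* We use Bernstein's inequality. A sum of independent centred variables, each bounded by $B$ in absolute value and with total variance at most $\sigma^2$, exceeds $\tau$ in absolute value with probability at most
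$$2\exp\left(-\frac{\tau^2}{2\sigma^2+2B\tau/3}\right).$$

Fix $j\in J_I$ and write $k=k(j)$. Only the corrections with $t_c\in S_j$ and $\pi_c<1$ contribute to the deviations. For these, $\mu(t_c)\le k$, so
$$\frac{w_c}{\pi_c}\le\frac{k}{\lambda\rho_c}. \tag{9}$$

For the effect, (4) and (9) allow us to take $B=p\delta^{1-p}k/\lambda$, and the variance is at most
$$\sum_c\frac{w_c^2g_c(j)^2}{\pi_c}\le\frac k\lambda\,p^2\delta^{2-q}\Lambda(j)\le\frac{3p^2\Gamma L\,\delta^{2-q}k^2}{\lambda}.$$
With $\tau=\delta k/5$, the quotient in Bernstein's inequality is at least $\lambda\delta^q/(175p^2\Gamma L)\ge L$.

For the load, $s_c(j)\le\delta^{-p}\rho_c$ and (9) allow us to take $B=\delta^{-p}k/\lambda$, and the variance is at most $B\Lambda(j)\le3\Gamma L\delta^{-p}k^2/\lambda$. With $\tau=k/5$, the quotient is at least $\lambda\delta^p/(175\Gamma L)\ge L$.

The probability that one of these deviations is too large for some $j$ is at most $4Ne^{-L}\le1/5$. So the size condition and all the accuracy conditions hold together with probability more than $1/2$.

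*Computation.* We first compute $\sum_c\pi_c$. We draw a sample, abandoning it as soon as it has more than $4\sum_c\pi_c$ elements. We then check the two accuracy conditions for each $j$ in turn by enumerating the original list. These conditions involve $k(j)$ but not $x$, so they can be checked. We repeat until a sample passes, which takes fewer than two trials on average.

For the deterministic variant, we go through all sublists of at most $4\sum_c\pi_c$ elements in lexicographic order, storing one at a time. The argument above shows that one of them passes.

Finally, a new weight is at most $\max\{w_c,\mu(t_c)\}$. In Algorithm 1, all weights are therefore powers of two between $1$ and $10nR$, and every quantity used is computed exactly with $O(L)$ bits. ∎

## References

[1] D. Donoho, "Compressed sensing," *IEEE Trans. Inform. Theory*, vol. 52, no. 4, pp. 1289–1306, 2006.

[2] E. Candès, J. Romberg, and T. Tao, "Stable signal recovery from incomplete and inaccurate measurements," *Comm. Pure Appl. Math.*, vol. 59, no. 8, pp. 1207–1223, 2006.

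[3] M. A. Davenport, M. B. Wakin, and R. G. Baraniuk, "Detection and estimation with compressive measurements," Rice University, Tech. Rep., 2006.

[4] S. Rousseau, D. Helbert, P. Carré, and J. Blanc-Talon, "Compressive pattern matching on multispectral data," arXiv:1403.6958, 2014.

[5] B. Porat and E. Porat, "Exact and approximate pattern matching in the streaming model," in *Proc. FOCS*, 2009.

[6] S. Golan, T. Kopelowitz, and E. Porat, "Streaming pattern matching with $d$ wildcards," *Algorithmica*, vol. 81, 2019.

[7] R. Clifford and T. Starikovskaya, "Approximate Hamming distance in a stream," in *Proc. ICALP*, 2016.

[8] T. Starikovskaya, M. Svagerka, and P. Uznański, "$L_p$ pattern matching in a stream," in *Proc. APPROX*, 2020.

[9] T. M. Chan, S. Golan, T. Kociumaka, T. Kopelowitz, and E. Porat, "Approximating text-to-pattern Hamming distances," in *Proc. STOC*, 2020.

[10] P. Uznański, "Small-space streaming Hamming approximation," arXiv:2611.24768, 2026.

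[11] W. Janczewski and T. Starikovskaya, "Asymmetric streaming approximate pattern matching," in *Proc. CPM*, 2026.

[12] V. Braverman, R. Krauthgamer, and L. F. Yang, "Universal streaming of subset norms," *Theory of Computing*, vol. 18, 2022.

[13] J. Brakensiek and V. Guruswami, "Redundancy is all you need," in *Proc. STOC*, 2025.

[14] D. Feldman and M. Langberg, "A unified framework for approximating and clustering data," in *Proc. STOC*, 2011.

[15] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, vol. 1, no. 4, pp. 301–358, 1980.

[16] I. Kremer, N. Nisan, and D. Ron, "On randomized one-round communication complexity," *Computational Complexity*, vol. 8, no. 1, pp. 21–49, 1999.
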